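# A SHORT PROOF OF THE HAN–MANGASARIAN EXACT PENALTY THEOREM

Claude

*Autonomous unpublished manuscript*

A short proof is given that a local solution of a continuously differentiable nonlinear program, at which the Mangasarian–Fromovitz constraint qualification holds, locally minimizes each penalty function of the Han–Mangasarian class for all large values of the penalty parameter. The solution need not be strict. The proof weights the objective by the distance to the boundary of a ball and then uses only the vanishing of the gradient at an interior minimum. For completeness, the dual norm bound on the penalty parameter under McCormick's second order condition is also proved.

*Key words:* Nonlinear Programming, Exact Penalty Functions, Constraint Qualification, Error Bounds, Second Order Optimality Conditions.

## 1. Introduction

Our subject is the problem

$$\begin{aligned}&\text{minimize}\quad f(x),\\ &\text{subject to}\quad g(x)\le 0,\quad h(x)=0,\end{aligned}\tag{1.1}$$

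with $f:\mathbf R^n\to\mathbf R$, $g:\mathbf R^n\to\mathbf R^m$ and $h:\mathbf R^n\to\mathbf R^k$. By a *local solution* we mean a feasible point $\bar x$ with $f(x)\ge f(\bar x)$ at all nearby feasible $x$. It is *strict* if, near $\bar x$, equality occurs only at $\bar x$. Let $c(x):=(g(x)_+,h(x))$ be the vector of constraint violations, the positive part being taken componentwise. Han and Mangasarian [10] introduced the penalty functions

$$P(x,\alpha):=f(x)+\alpha Q(\|c(x)\|),\qquad \alpha\ge0,\tag{1.2}$$

in which $\|\cdot\|$ is an arbitrary norm on $\mathbf R^{m+k}$ and $Q:\mathbf R_+\to\mathbf R_+$ satisfies

$$Q(0)=0,\qquad Q(\zeta)>0\ \text{ for }\zeta>0,\qquad 0<Q'(0+):=\lim_{\zeta\to0+}\frac{Q(\zeta)}{\zeta}<\infty.\tag{1.3}$$

Their main theorem [10, Theorem 4.4] assumes that $f$, $g$ and $h$ are continuously differentiable near a strict local solution $\bar x$ satisfying the constraint qualification of [13]. It concludes that $\bar x$ is a local minimum of $P(\cdot,\alpha)$ for all large $\alpha$. Our aim is a simpler proof of this theorem.

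The earlier proofs known to us are of two kinds. Those of the first kind follow minimizers of the penalty function as $\alpha\to\infty$, show that they converge to $\bar x$, and then show that they are eventually feasible. In [10] this takes a convergence theorem of Pietrzykowski [15], the construction of a bounded field of descent directions, and the directional derivatives of the one norm penalty. Bertsekas and Ozdaglar [2] use multiplier conditions in place of the direction field. The convergence step relies on strictness. One can force strictness by adding to $f$ the squared distance to $\bar x$, but that term then remains in the conclusion, as in [12, Theorem 2.1].

Proofs of the second kind bound the distance to the feasible set by a multiple of $\|c(x)\|$, an estimate due to Robinson [16], and then apply Clarke's penalization by the distance function [5]; see [4, 7, 11]. They do not need strictness, and their difficulty lies in the error bound. The simplest self-contained proof that we know, and the closest to ours, is the recent one of Abbasov [1, Lemma 3.1, Theorems 3.4 and 4.6]. He first obtains a uniform rate of descent for the largest violation from its subdifferential and a separation argument. Then, for each infeasible $y$ in a second, smaller ball, he minimizes the violation plus a multiple of the distance to $y$. He shows that the minimizer is interior, shows that it is feasible, and compares the values of $f$ at the two points.

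Both kinds of proof have to keep an auxiliary minimizer away from the boundary of a neighborhood. We remove the need to do so. With $\bar x=0$ and $f(\bar x)=0$, we minimize over the ball $\|x\|_2\le\delta$ the single function

$$(\delta-\|x\|_2)\,f(x)+\delta\beta\,\|c(x)\|_2 .$$

It is visibly nonnegative on the boundary and at feasible points, and for large $\beta$ it has a nonzero gradient everywhere else. Hence it is nonnegative throughout, and exactness follows on dividing by the weight. There is no family of minimizers to follow, no nearby feasible point to construct and no nonsmooth calculus. No implicit function theorem, separation theorem or variational principle is used.

Several ingredients are borrowed. A uniform rate of descent of the violation at infeasible points is a familiar route to exactness [1, 6, 7], and is already at work in [10]. It is well known that the Euclidean norm of the violation is smooth off the feasible set. The limiting argument with unit multipliers in Lemma 2.2 is the one used in penalty proofs of the multiplier rule [9, 14]. Weighting by the distance to the boundary is an old device in analysis, for instance in interior estimates for elliptic equations [8]. What we have not found elsewhere is the use of this weight to prove exactness. The statements themselves, including the removal of strictness, are not claimed as new.

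Section 2 derives the one consequence of the constraint qualification that we need, Lemma 2.2. Section 3 does the same for the second order condition. In Section 4, Theorem 4.1 gives the main theorem; it depends only on Lemma 2.2. Theorem 4.3 gives the companion result [10, Theorem 4.6] on the size of the penalty parameter under the second order condition.

From now on $|\cdot|$ is the Euclidean norm, and

$$r(x):=|c(x)|,$$

so that $r(x)=0$ exactly when $x$ is feasible. The Jacobians of $g$ and $h$ are $\nabla g$ and $\nabla h$, transposition signs are omitted, and $I:=\{i\mid g_i(\bar x)=0\}$.

## 2. A consequence of the constraint qualification

We use the constraint qualification in its original form.

**Definition 2.1** [13]. Let $g$ and $h$ be continuously differentiable near a feasible point $\bar x$. The *constraint qualification* holds at $\bar x$ if $\nabla h_1(\bar x),\dots,\nabla h_k(\bar x)$ are linearly independent and some $z\in\mathbf R^n$ satisfies

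$$\nabla g_i(\bar x)z<0\quad (i\in I),\qquad \nabla h(\bar x)z=0.\tag{2.1}$$

**Lemma 2.2** (Lower bound on the gradient of the violation). *Let the constraint qualification hold at $\bar x$. Then there is a $\sigma>0$ such that, at every infeasible $x$ sufficiently near $\bar x$, $r$ is differentiable and $|\nabla r(x)|\ge\sigma$.*

**Proof.** The function $t\mapsto(t_+)^2$ has derivative $2t_+$. So at an infeasible $x$ near $\bar x$ the chain rule gives

$$\nabla r(x)=u\nabla g(x)+v\nabla h(x),\qquad (u,v):=c(x)/r(x).$$

Here $|(u,v)|=1$, $u\ge0$ and, by continuity of $g$, $u_i=0$ for $i\notin I$. If the lemma fails, then $\nabla r(x^j)\to0$ along some infeasible points $x^j\to\bar x$. An accumulation point $(u,v)$ of the corresponding unit vectors has the same three properties and satisfies

$$u\nabla g(\bar x)+v\nabla h(\bar x)=0.$$

Multiplying by the vector $z$ of (2.1) gives $u=0$. Linear independence then gives $v=0$, which contradicts $|(u,v)|=1$. ∎

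## 3. A consequence of the second order condition

This section serves only Theorem 4.3. Its argument is the standard one with limiting directions, condensed from [10, Lemma 4.5]; see also [3, 4]. We take McCormick's condition in the form assumed in [10, Theorem 3.2].

**Definition 3.1.** Let $f$, $g$ and $h$ be twice differentiable at a feasible point $\bar x$, let $(\bar u,\bar v)\in\mathbf R^{m+k}$, and put $L(x):=f(x)+\bar ug(x)+\bar vh(x)$. The *second order condition* holds at $(\bar x,\bar u,\bar v)$ if

$$\nabla L(\bar x)=0,\qquad \bar u\ge0,\qquad \bar ug(\bar x)=0,\tag{3.1}$$

and $s\nabla^2L(\bar x)s>0$ for every $s\ne0$ with

$$\nabla f(\bar x)s\le0,\qquad \nabla g_i(\bar x)s\le0\quad(i\in I),\qquad \nabla h(\bar x)s=0.\tag{3.2}$$

**Lemma 3.2** (Growth of the objective or of the penalized Lagrangian). *Let the second order condition hold at $(\bar x,\bar u,\bar v)$ and let $\epsilon>0$. Then for all $x\ne\bar x$ sufficiently near $\bar x$,*

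$$\max\{f(x),\ L(x)+\epsilon\|c(x)\|\}>f(\bar x).$$

**Proof.** Suppose that the inequality fails at points $x^j=\bar x+t_js^j$ with $t_j\to0+$ and $|s^j|=1$. We may assume that $s^j\to s$, so $|s|=1$. By (3.1), $L(\bar x)=f(\bar x)$ and $\nabla L(\bar x)=0$, and Taylor's formula yields

$$\tfrac12t_j^2\,s^j\nabla^2L(\bar x)s^j+o(t_j^2)+\epsilon\|c(x^j)\|\le0.$$

Therefore $s\nabla^2L(\bar x)s\le0$ and $c(x^j)/t_j\to0$. The latter gives $\nabla g_i(\bar x)s\le0$ for $i\in I$ and $\nabla h(\bar x)s=0$. Also $f(x^j)\le f(\bar x)$ gives $\nabla f(\bar x)s\le0$. Thus $s$ satisfies (3.2), and the second order condition is contradicted. ∎

## 4. Exactness of the penalty functions

We note first what (1.3) provides. If $c$ is continuous at a feasible point $\bar x$ and $0<q<Q'(0+)$, then

$$Q(\|c(x)\|)\ge q\|c(x)\|\quad\text{for all }x\text{ near }\bar x,\tag{4.1}$$

because $Q(\zeta)\ge q\zeta$ for all small $\zeta\ge0$. We can now prove the main theorem.

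**Theorem 4.1** (Exactness under the constraint qualification). *Let $f$, $g$ and $h$ be continuously differentiable near a local solution $\bar x$ of* (1.1), *and let the constraint qualification hold at $\bar x$. For every norm on $\mathbf R^{m+k}$ and every $Q$ satisfying* (1.3) *there is an $\bar\alpha\ge0$ such that $\bar x$ is a local minimum of $P(\cdot,\alpha)$ for all $\alpha\ge\bar\alpha$. If $\bar x$ is a strict local solution, this minimum is strict for $\alpha>\bar\alpha$.*

**Proof.** We may take $\bar x=0$ and $f(0)=0$. Choose a ball $B=\{x\mid |x|\le\delta\}$, $\delta>0$, on which $f$, $g$ and $h$ are continuously differentiable, Lemma 2.2 applies, and $f\ge0$ at feasible points. Let $K$ bound $|\nabla f|$ on $B$, so that $|f(x)|\le K|x|$ there. Fix $\beta>K/\sigma$ and define

$$\psi(x):=(\delta-|x|)f(x)+\delta\beta r(x).\tag{4.2}$$

An infeasible interior point $x$ of $B$ is different from $0$, so $\psi$ is differentiable there, and

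$$|\nabla\psi(x)|=\Bigl|\delta\beta\nabla r(x)+(\delta-|x|)\nabla f(x)-f(x)\frac{x}{|x|}\Bigr|\ \ge\ \delta\beta\sigma-(\delta-|x|)K-K|x|=\delta(\beta\sigma-K)>0.$$

Hence the continuous function $\psi$ attains its minimum over $B$ at a boundary point or at a feasible point. At both kinds of point $\psi\ge0$. Therefore $\psi\ge0$ on $B$, and division by $\delta-|x|$ gives

$$f(x)+2\beta r(x)\ge0\quad\text{for }|x|\le\delta/2.\tag{4.3}$$

By (4.1) and the equivalence of norms, there is a $\gamma>0$ with $Q(\|c(x)\|)\ge\gamma r(x)$ near $0$. So for $x$ near $0$ and all $\alpha\ge\bar\alpha:=2\beta/\gamma$,

$$P(x,\alpha)\ge f(x)+2\beta r(x)\ge0=P(0,\alpha).$$

The first inequality is strict if $x$ is infeasible and $\alpha>\bar\alpha$. The second is strict at nearby feasible $x\neq0$ if $0$ is a strict local solution. This proves the last assertion. ∎

**Remark 4.2.** Proofs by error bounds allow $f$ to be merely Lipschitz on $B$, say with constant $K$, and so does this one. The first term $p(x):=(\delta-|x|)f(x)$ of (4.2) then satisfies

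$$|p(y)-p(x)|\le K(\delta-|y|+|x|)\,|y-x|\qquad(x,y\in B).$$

A step of length $t$ along $-\nabla r(x)$ from an infeasible interior point $x$ therefore leads to a point $y$ with $\psi(y)-\psi(x)\le-\delta(\beta\sigma-K)t+o(t)$. So $x$ is not a minimizer, and the rest of the proof is unchanged. In particular, with $S$ the feasible set, we may take $f=-\operatorname{dist}(\cdot,S)$ as in [7, Proposition 2.6]. Then (4.3) reads $\operatorname{dist}(x,S)\le2\beta r(x)$. The error bound on which those proofs rest is thus obtained here as a by-product.

We end with the bound on the penalty parameter. The norm dual to $\|\cdot\|$ is $\|w\|':=\max\{wy\mid\|y\|\le1\}$, so that $wy\le\|w\|'\|y\|$ for all $w$ and $y$. The convexity of $Q$ assumed in [10, Theorem 4.6] is not needed.

**Theorem 4.3** (Exactness under the second order condition). *Let the second order condition hold at $(\bar x,\bar u,\bar v)$. For every norm on $\mathbf R^{m+k}$, every $Q$ satisfying* (1.3) *and every*

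$$\alpha>\frac{\|(\bar u,\bar v)\|'}{Q'(0+)},$$

*the point $\bar x$ is a strict local minimum of $P(\cdot,\alpha)$.*

**Proof.** Choose $q\in(0,Q'(0+))$ such that $\epsilon:=\alpha q-\|(\bar u,\bar v)\|'>0$. By (4.1) and $\bar u\ge0$, for $x$ near $\bar x$,

$$\begin{aligned}P(x,\alpha)&\ge f(x)+\|(\bar u,\bar v)\|'\,\|c(x)\|+\epsilon\|c(x)\|\\&\ge f(x)+\bar ug(x)_++\bar vh(x)+\epsilon\|c(x)\|\\&\ge L(x)+\epsilon\|c(x)\|.\end{aligned}$$

Also $P(x,\alpha)\ge f(x)$. Lemma 3.2 now gives $P(x,\alpha)>f(\bar x)=P(\bar x,\alpha)$ for all $x\ne\bar x$ near $\bar x$. ∎
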